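# Sum Edge Coloring of Multigraphs via Alternating Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of unweighted, unit-length jobs that each occupy two processors, so as to minimize the total completion time (BPSMS). In graph terms, the edges of a loopless multigraph are to be partitioned into matchings $M_1, M_2,\ldots$ with $\sum_t t|M_t|$ as small as possible.

Halldórsson, Kortsarz and Sviridenko [2011] obtained an expected approximation ratio of 1.8298 by randomized rounding of a configuration LP. We give a short, self-contained proof of a stronger result: a deterministic combinatorial algorithm achieves the ratio $7/4$. The algorithm inserts the edges one by one, in an order determined by the degrees, and recolors along at most one alternating path per edge.

**Key Words and Phrases:** Edge Scheduling, Alternating Paths, Approximation Algorithms

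## 1. INTRODUCTION

In *biprocessor scheduling* of unit jobs under the sum objective (BPSMS), every job needs two specified processors for one round, and a processor serves one job at a time. Taking the processors as vertices and the jobs as edges gives a loopless multigraph $G$. A schedule is then a *coloring* of $G$: an assignment of positive integers to the edges in which edges with a common endpoint get different colors. The *cost* of a coloring is the sum of the colors of all edges, and $opt(G)$ denotes the least possible cost. The problem is also called *sum edge coloring*.

BPSMS is APX-hard already on bipartite graphs [Marx 2009]. Bar-Noy et al. [1998] showed that greedy coloring is a 2-approximation. The main theorem of Halldórsson, Kortsarz and Sviridenko [2011] lowers the ratio to 1.8298, in expectation, for all multigraphs. Their algorithm solves an LP with a variable for each matching and round by the ellipsoid method. It then splits the variables into small pieces, rounds these at random, and colors the leftover edges greedily. For simple graphs they also give a combinatorial algorithm with ratio 1.8886, which tends to about 1.796 as the average degree grows. DeHaan and Friggstad [2024] list 1.8298 as the best known ratio, and we are aware of no later improvement or shorter proof.

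*Related problems.* Better ratios are known for restricted inputs: $\sqrt2$ for bipartite graphs [Gandhi and Mestre 2009] and $11/8$ for regular simple graphs [Petrosyan and Kamalian 2012]. For the more general objective of weighted completion times of groups of edges, Rohwedder and Schnaars [2026] obtain a ratio below 3.93.

Our main tool is the recoloring argument behind Shannon's theorem that $\lfloor 3\Delta/2\rfloor$ colors suffice for maximum degree $\Delta$ [Shannon 1949], with the local degree count of Ore [1967]. One of our two lower bounds on $opt(G)$ is that of Bar-Noy et al. [1998]. The work closest in method is that of Gandhi and Mestre [2009]. In the bipartite case they too use alternating paths, and they combine lower bounds obtained by assigning edges to their endpoints. What we add is an account of the cost of Shannon's recoloring, and an insertion order under which these costs can be charged to the two lower bounds.

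### 1.1 Our results

Throughout, $G$ is given as a list of its $m$ edges, which are unweighted and may be parallel. It has $n$ vertices, none of them isolated, and maximum degree $\Delta$.

**THEOREM 1.1.** *There is a deterministic algorithm that, for every loopless multigraph $G$, finds a coloring of cost at most $\frac74\, opt(G)$ in time $O(m(n+\Delta))$.*

Since $7/4<1.8298$, this implies the guarantee of the main theorem of Halldórsson et al. [2011]. It also improves their ratios for unweighted simple graphs. The proof uses no linear programming, no randomization and no outside results. A remark at the end shows that the ratio also holds against the value of their LP.

## 2. AN OVERVIEW OF THE ALGORITHM

Suppose that a coloring is built one edge at a time, and that the new edge brings the degrees of its endpoints to $i$ and $r$. Giving it the first free color costs less than $i+r$. The quantities $i+r$ sum to at most $2\,opt(G)$, which explains the ratio 2.

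With recoloring we can pay less. If no neighbor of the first endpoint has degree above $r$, Shannon's argument inserts the edge for at most $\max\{i,\ r+i/2\}$. We build the graph star by star, in an order that guarantees this condition and makes the average price within each star at most that of paying $i+\frac34 r$ per edge. The terms $i$ alone sum to at most $opt(G)$, because the stars are edge-disjoint. Writing $i+\frac34r=\frac14 i+\frac34(i+r)$ then gives the ratio $\frac14+\frac34\cdot2=\frac74$.

## 3. AN APPROXIMATION ALGORITHM USING ALTERNATING PATHS

Degrees count parallel edges with multiplicity. A color is *missing* at a vertex if no edge at that vertex has it, and is *present* otherwise. We begin with the only subroutine of the algorithm.

**PROPOSITION 3.1.** *Let $e=uv$ be an edge of a loopless multigraph $H$. Suppose that in $H$ the vertex $u$ has degree $i$ and all its neighbors have degree at most $r$. Then any coloring of $H-e$ can be turned into a coloring of $H$ while raising the cost by at most*

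$$K=\max\{\,i,\ r+\lfloor i/2\rfloor\,\}.$$

PROOF. Let $F(x)$ be the set of colors in $\{1,\ldots,K\}$ that are missing at $x$ in the given coloring. As $e$ is uncolored,

$$|F(u)|\ge K-i+1\ge1 \qquad\text{and}\qquad |F(v)|\ge K-r+1\ge 1.$$

Pick $c\in F(v)$. If $c\in F(u)$, we give $e$ the color $c$ and are done. Otherwise some edge $f=uw$ has color $c$. Then $w\ne v$ and $|F(w)|\ge K-r$. We use the following move.

> $(*)$ If a color $a$ is missing at $u$ and $v$, color $e$ with $a$. If instead it is missing at $u$ and $w$, recolor $f$ with $a$ and color $e$ with $c$. In both cases the cost rises by exactly $a$.

This finishes the proof if $F(u)$ meets $F(v)\cup F(w)$, so assume that it does not. Since $2K\ge 2r+i-1$,

$$|F(u)|+|F(v)|+|F(w)|\ \ge\ 3K-i-2r+2\ >\ K.$$

Hence there is a color $b\in F(v)\cap F(w)$. Take any $a\in F(u)$.

Exactly one of the colors $a,b$ is present at each of our three vertices: $b$ at $u$, and $a$ at $v$ and $w$. So in the subgraph formed by the edges colored $a$ or $b$, each of $u,v,w$ is an end of a component that is a path. A path has only two ends, so the path starting at $v$ or the path starting at $w$ avoids $u$. Exchange $a$ and $b$ along such a path. Its colors alternate starting with $a$, so the cost changes by $0$ or by $b-a$.

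Now $a$ is missing at $u$ and at one of $v,w$. The color $c$ differs from $a$ and $b$, since it was present at both $u$ and $w$. Thus $f$ still has color $c$, and $c$ is still missing at $v$, so $(*)$ applies. In total the cost rises by $a$ or by $b$, and both are at most $K$. □

### 3.1 The peeling and reinsertion algorithm

The first step fixes an order on the edges, and the second colors them.

(i) **The peeling step:** While edges remain, choose a vertex $u$ of largest current degree. Call its current edges a *star* with *center* $u$. Delete them one at a time, always choosing an edge that joins $u$ to a neighbor of largest current degree.

(ii) **The reinsertion step:** Starting from the edgeless graph, put the edges back in the reverse order of their deletion. Extend the coloring to each edge by Proposition 3.1, taking $u$ to be the center of its star and $r$ to be the largest current degree of a neighbor of $u$.

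### 3.2 Analysis

*Outline of the proof.* Lemma 3.3 bounds the cost of the algorithm in terms of two sums of degrees. Observation 3.4 bounds $opt(G)$ from below by the same sums.

*Proof details.* The graph just after an edge is put back is the same as the graph just before it was deleted. We measure degrees at this moment.

*Definition* 3.2. For an edge $e$, let $i(e)$ be the degree of the center of its star, and $r(e)$ the degree of its other endpoint, just after $e$ is put back. Let $I=\sum_e i(e)$ and $R=\sum_e r(e)$.

**LEMMA 3.3.** *The final coloring costs at most $I+\frac34R$.*

PROOF. Fix a star with center $u$, and let $e_1,\ldots,e_j$ be its edges in the order of reinsertion. Then $i(e_i)=i$. By the deletion rule, $r_i=r(e_i)$ is the largest degree of a neighbor of $u$ just before $e_i$ is deleted. Deleting edges cannot increase this maximum, and no degree exceeded $j$ when $u$ was chosen. Therefore

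$$r_1\le r_2\le\cdots\le r_j\le j .$$

By Proposition 3.1, putting back $e_i$ raises the cost by at most

$$\max\Big\{i,\ r_i+\frac i2\Big\}\ \le\ i+r_i-\frac{i\,r_i}{2j}, \tag{1}$$

where the inequality holds because $i r_i/(2j)$ is at most $r_i$ and at most $i/2$. As the $r_i$ are nondecreasing,

$$\sum_{i=1}^j(2i-j-1)\,r_i=\sum_{h<i}(r_i-r_h)\ \ge\ 0 .$$

This instance of Chebyshev's sum inequality gives $\sum_i i r_i/(2j)\ge\frac14\sum_i r_i$. Summing (1), the star raises the cost by at most $\sum_i\big(i+\frac34r_i\big)$. The lemma follows by adding over all stars. □

The second of the next two bounds is the one due to Bar-Noy et al. [1998].

*Observation* 3.4. $I\le opt(G)$ and $I+R\le 2\,opt(G)$.

PROOF. In any coloring, $s$ edges with a common endpoint cost at least $1+2+\cdots+s$. The stars partition the edges, and a star with $s$ edges contributes exactly $1+2+\cdots+s$ to $I$. This proves the first bound.

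During reinsertion, each vertex $x$ attains the degrees $1,2,\ldots,\deg_G(x)$, and each of these values is counted once in $I+R$. Their sum is at most the cost of the edges at $x$ in an optimal coloring. Adding over all $x$ counts every edge twice, which proves the second bound. □

PROOF OF THEOREM 1.1. By Lemma 3.3 and Observation 3.4, the cost is at most

$$I+\tfrac34R\ =\ \tfrac14\,I+\tfrac34\,(I+R)\ \le\ \tfrac14\,opt(G)+\tfrac32\,opt(G)\ =\ \tfrac74\,opt(G).$$

For the running time, note that always $K\le 3\Delta/2$, so no larger color is ever used. Keep a table of size $O(n\Delta)$ that records, for each vertex and color, the edge of that color at that vertex. An insertion then takes $O(\Delta)$ time to choose the colors and $O(n)$ time to trace and recolor the paths. Peeling takes $O(n+\Delta)$ time per edge. □

**Remark:** The configuration LP of Halldórsson et al. [2011] has a variable $x_{Mt}\ge0$ for each matching $M$ and round $t$. The variables of each round sum to 1, as do the variables whose matching contains a given edge. The objective is $\sum_e C_e$, where $C_e=\sum_t\sum_{M\ni e}t\,x_{Mt}$. Any $s$ edges with a common endpoint have total mass $s$, of which at most 1 lies in each round. Their values $C_e$ therefore sum to at least $1+2+\cdots+s$. This is the only property of the optimum used in Observation 3.4, so our coloring costs at most $7/4$ times the LP value.
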